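# Sharp Time Discretization Bounds for Regularized Particle Filters with Degenerate State Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error estimates of LeGland, Musso and Oudjane for regularized particle filters contain a term proportional to the Euler step $\Delta$. We determine how far this term can be improved when the coefficients are bounded with bounded derivatives. Under a uniform Hörmander condition of weight $r\ge2$, the total variation error of the Euler scheme over a time $t\le1$ is at most $C\min(1,\Delta\,t^{1-r})$. A planar example attains this order for all small $t$ and all uniform steps. For $r\ge3$, under a curvature condition, every consistent scheme with equal Gaussian steps needs order $t^{2-r}$ steps in the worst case. Without any nondegeneracy, and for smooth likelihoods bounded above and below, an initial law of smoothness $s\le2$ gives a weak filter error $O((\Delta+h^2)^{s/2}+N^{-1/2})$ at each fixed time, with $N$ particles and bandwidth $h$. An example shows that the exponent $s/2$ is exact, even when $h=0$.

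## 1. Introduction

Let the hidden state solve the equation

$$dX_t=b(X_t)\,dt+\sum_{j=1}^qV_j(X_t)\,dW^j_t\ ,\qquad X_0\sim\mu_0\ ,\tag{1}$$

on $\mathbf R^m$. We always assume that $b,V_1,\dots,V_q$ belong to $C_b^\infty$, i.e. are bounded with bounded derivatives of all orders. The matrix $a=\sum_jV_jV_j^*$ may be singular, or zero. Viewing vector fields as first order operators, the generator is $L=\tilde b+\frac12\sum_jV_j^2$, where $\tilde b=b-\frac12\sum_j\nabla V_j\,V_j$.

Observations are made at times $t_n$, with $t_0=0$ and $\tau_n=t_n-t_{n-1}\in(0,1]$. They are held fixed, and enter through positive likelihood functions $\Psi_n$ such that $\delta_n=\sup\Psi_n/\inf\Psi_n$ is finite. Write $\Psi\cdot\mu=\Psi\mu/\langle\mu,\Psi\rangle$, and let $Q_n$ be the transition kernel of (1) over the time $\tau_n$. The filter is $\mu_n=\Psi_n\cdot Q_n^*\mu_{n-1}$. The approximation analyzed by LeGland, Musso and Oudjane [1, Sections 5–7] is

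$$\bar\mu_0=\mu_0\ ,\qquad\bar\mu_n=\Psi_n\cdot\big(K_h*\mathcal S^N(\bar Q_n^*\,\bar\mu_{n-1})\big)\ .\tag{2}$$

Here $\bar Q_n$ is the kernel of the Euler scheme with largest step $\Delta_n$, and $\mathcal S^N(\mu)$ is the empirical law of $N$ independent draws from $\mu$. The kernel $K$ is a symmetric probability density with finite variance, and $K_h$ is the law of $h\xi$ for $\xi\sim K$. The value $h=0$ is allowed. The weak error is

$$\varepsilon_n=\sup_{\|\phi\|\le1}\mathbf E\,|\langle\bar\mu_n-\mu_n,\phi\rangle|\ .$$

The symbol $\|\cdot\|$ is the supremum norm for functions and the total variation norm for measures. We set $\|\mu\|_{k,1}=\sum_{|\gamma|\le k}\|\partial^\gamma\mu\|$, with derivatives in the sense of distributions. This extends the $W^{k,1}$ norm of a density.

Give weight 1 to each $V_j$ and weight 2 to $\tilde b$, and let weights add in Lie brackets and in products. Let $\mathcal B_r$ be the list of the fields of weight at most $r$ among $V_1,\dots,V_q$ and their repeated brackets with $\tilde b,V_1,\dots,V_q$. The *uniform Hörmander condition of weight $r$* reads

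$$\inf_{x}\ \inf_{|v|=1}\ \sum_{Z\in\mathcal B_r}(Z(x)\cdot v)^2>0\ .\tag{H$_r$}$$

Theorems 6.2 and 7.2 of [1] control time discretization through Lemma 3.1 there, which states that

$$\|\bar Q_n^*\mu-Q_n^*\mu\|\le M(\tau_n)\,\Delta_n\qquad\text{for every probability }\mu\ ,\tag{3}$$

with $M$ nondecreasing. This is drawn from Bally and Talay [2], who assume a uniform Hörmander condition, and whose bound contains an unspecified negative power of the time. Gobet and Labart [3] obtained the power $1/2$ for elliptic models. Later work under Hörmander conditions, see Rey [4] and its references, covers more general schemes, but to our knowledge does not identify the optimal power. Moreover, (3) fails in general for the noise–free models which motivate regularization in [1], since distinct point masses are at distance 2.

Two questions follow: how small can $M$ be, and what remains true without a Hörmander condition? For $r\ge2$, the worst case under (H$_r$) is $M(t)\asymp t^{1-r}$ as $t\to0$ (Theorems 4.1, 6.1 and 6.2). Without (H$_r$), and for likelihoods in $C_b^2$, the rates of [1] still hold at each fixed time. They hold because the initial density in [1] has two integrable derivatives, and no smaller number suffices for all models (Theorems 4.3 and 7.1).

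## 2. Time discretization scheme

Fix $t\in(0,1]$ and a subdivision of $[0,t]$ with largest step $\Delta$. Let $[\eta(s),\eta^+(s))$ be the cell containing $s$, and put $\omega_s=W_s-W_{\eta(s)}$. With $V_0=b$ and $W^0_s=s$, the interpolated Euler scheme is

$$\bar X_s=x+\sum_{j=0}^q\int_0^sV_j(\bar X_{\eta(u)})\,dW^j_u\ .$$

Let $X$ start from the same point $x$, and set $e_s=\bar X_s-X_s$ and $J_s=\partial_xX_s$. The kernels of $X_t$ and $\bar X_t$ are denoted by $Q$ and $\bar Q$.

We use the Malliavin derivative $D$, its adjoint $D^*$, and the spaces $\mathbb D^{k,p}$ over $\mathcal H=L^2([0,1];\mathbf R^q)$, see Nualart [5]. We write $F=\mathcal O(\alpha)$ if

$$\|\partial_x^\gamma F\|_{\mathbb D^{k,p}}\le C_{\gamma,k,p}\,\alpha\qquad\text{for all }\gamma,k,p\ ,$$

uniformly in $x$, in the time parameters and in the subdivision. We need four standard rules.

(a) $\mathcal O(\alpha)\,\mathcal O(\alpha')=\mathcal O(\alpha\alpha')$. If $g\in C_b^\infty$, and $Y$ or $Y-x$ is $\mathcal O(1)$, then $g(Y)=\mathcal O(1)$.

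(b) If $v_s=\mathcal O(\alpha)$ on an interval $I$, then $\int_Iv_s\,ds=\mathcal O(|I|\,\alpha)$, and for $j\ge1$ the Itô or Skorokhod integral $\int_Iv_s\,dW^j_s$ is $\mathcal O(|I|^{1/2}\alpha)$. This follows from the inequalities of Minkowski and Meyer.

(c) $X_s-x$ and $\bar X_s-x$ are $\mathcal O(1)$. So are the fundamental matrix, and its inverse, of a linear SDE whose coefficients are adapted, bounded and $\mathcal O(1)$. Indeed each derivative solves a linear equation forced by lower derivatives, to which the Burkholder and Gronwall inequalities apply, see [2] and [5, Section 2.2].

(d) If $v_s=\mathcal O(\alpha)$ is adapted, then by (b)

$$\int_0^tv_{\eta(s)}\,\omega^j_s\,ds=\int_0^tv_{\eta(s)}\,(\eta^+(s)-s)\,dW^j_s=\mathcal O(\alpha\,\Delta\sqrt t)\ .$$

**Lemma 2.1** *For $s\le t$ we have $e_s=\mathcal O(\sqrt{t\Delta})$. Moreover*

$$J_t^{-1}e_t=\sum_{j=1}^q\int_0^t\beta_j(s)\,dW^j_s+\mathcal O(\Delta)\ ,\qquad\beta_j(s)=-\sum_{k=1}^qJ_{\eta(s)}^{-1}(\nabla V_j\,V_k)(X_{\eta(s)})\,\omega^k_s\ .$$

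**Proof:** Suppose that $de=\sum_{j=0}^q(B_je+R_j)\,dW^j$, and let $\Phi$ be the fundamental matrix of the homogeneous equation. Then

$$\Phi_s^{-1}e_s=\sum_{j=0}^q\int_0^s\Phi^{-1}R_j\,dW^j-\sum_{j=1}^q\int_0^s\Phi^{-1}B_jR_j\,du\ .\tag{4}$$

First take $B_j=\int_0^1\nabla V_j(X_s+\vartheta e_s)\,d\vartheta$. Then $R_j=V_j(\bar X_{\eta(s)})-V_j(\bar X_s)=\mathcal O(\sqrt\Delta)$, and the first claim follows from (b) and (c).

Next take $B_j=\nabla V_j(X_s)$, so that $\Phi=J$. Taylor's formula and the first claim give

$$R_j=V_j(\bar X_{\eta(s)})-V_j(\bar X_s)+\mathcal O(t\Delta)=-\sum_{k=1}^q(\nabla V_j\,V_k)(X_{\eta(s)})\,\omega_s^k+\mathcal O(\Delta)\ .$$

Freezing $J^{-1}$ and $B_j$ at the left end of each cell changes the integrands in (4) by $\mathcal O(\Delta)$. The Lebesgue integrals are then $\mathcal O(\Delta)$ by (d). ■

**Lemma 2.2** *There are a vector $U=\mathcal O(\Delta)$ and a matrix $U'=\mathcal O(t\Delta)$ such that, for every $\phi\in C_b^\infty$,*

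$$\mathbf E[\nabla\phi(X_t)\,e_t]=\mathbf E[\nabla\phi(X_t)\,U]+\mathbf E[\operatorname{tr}(\nabla^2\phi(X_t)\,U')]\ .$$

**Proof:** Let $F=\phi(X_t)$, so that the left side is $\mathbf E[\partial_xF\,J_t^{-1}e_t]$. By the chain rule, it is enough to obtain the formula with $\partial_xF$ and $\partial_x^2F$ in place of $\nabla\phi(X_t)$ and $\nabla^2\phi(X_t)$.

The remainder in Lemma 2.1 goes into $U$. By (d), the time average $\bar\beta_j=t^{-1}\int_0^t\beta_j\,ds$ is $\mathcal O(\Delta/\sqrt t)$. Its Skorokhod integral over $[0,t]$ is therefore $\mathcal O(\Delta)$, and also goes into $U$. By duality, what is left is

$$\sum_{i,j}\mathbf E\int_0^tD^j_s(\partial_iF)\,(\beta_j^i(s)-\bar\beta_j^i)\,ds\ .$$

Put $G_j(s)=J_s^{-1}V_j(X_s)$. Since $D^j_sX_t=J_tG_j(s)$, we have $D_s^jF=\partial_xF\,G_j(s)$, and so

$$D_s^j(\partial_iF)=\partial_x\partial_iF\ G_j(s)+\partial_xF\ \partial_iG_j(s)\ .$$

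It remains to check that $\int_0^t(\beta_j^i-\bar\beta_j^i)\,G\,ds=\mathcal O(t\Delta)$ for $G=G_j$ and for $G=\partial_iG_j$. Both processes are adapted and satisfy $G(s)-G(u)=\mathcal O(|s-u|^{1/2})$. Since $\beta_j-\bar\beta_j$ has zero time integral, the integral in question equals

$$\int_0^t\beta^i_j(s)\,[G(s)-G(\eta(s))]\,ds+\int_0^t\beta^i_j(s)\,[G(\eta(s))-G(0)]\,ds-\bar\beta^i_j\int_0^t[G(s)-G(0)]\,ds\ .$$

The first and third terms are $\mathcal O(t\Delta)$ by (b). The second is $\mathcal O(t\Delta)$ by (d), with $\alpha=\sqrt t$. ■

**Remark 2.3** Applying duality to the linear equation for the error is the method of Clément, Kohatsu–Higa and Lamberton [6], who trace it to Kohatsu–Higa and Pettersson. They apply duality twice, which costs three derivatives of $\phi$. Here it is applied once, and the subtraction of $\bar\beta_j$ provides the factor $t$ in $U'$. Both gains are needed to match the lower bounds below.

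## 3. Integration by parts

Derivatives can be removed from $\phi$ using either the initial law or the noise. For the latter we quote the construction behind the gradient bounds of Kusuoka and Stroock [7], in the form given by Kusuoka [8].

Under (H$_r$) there are processes $k_Z=(k_Z^1,\dots,k_Z^q)$ such that

$$J_s^{-1}V_j(X_s)=\sum_{Z\in\mathcal B_r}k^j_Z(s)\,Z(x)\ .$$

Denote by $|Z|$ the weight of $Z$. The random elements $t^{-|Z|/2}k_Z1_{[0,t]}$ of $\mathcal H$, and the inverse of their Gram matrix, are bounded in every $\mathbb D^{k,p}$, uniformly in $x$ and $t\le1$.

The family $(u_Z)$ dual to $(k_Z1_{[0,t]})$ therefore satisfies $\langle DX_t,u_Z\rangle_{\mathcal H}=J_tZ(x)$, and $u_Z$ has norms of order at most $t^{-|Z|/2}$. By (H$_r$), each coordinate vector is a combination of the $Z(x)$ with bounded coefficients. Hence there are $u_1,\dots,u_m$ with

$$\langle DX_t,u_i\rangle_{\mathcal H}=\partial_iX_t\ ,\qquad\|u_i\|_{\mathbb D^{k,p}}\le C_{k,p}\,t^{-r/2}\ .\tag{5}$$

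We treat two cases together, writing $\mathbf E_\mu=\int\mu(dx)\,\mathbf E$.

(A) $\|\mu\|_{2,1}$ is finite. Set $\mathcal D_i=\partial/\partial x_i$, $\Theta=1$ and $\Lambda_k=\|\mu\|_{k,1}$.

(B) (H$_r$) holds and $\mu$ is a point mass. Set $\mathcal D_iF=\langle DF,u_i\rangle_{\mathcal H}$, $\Theta=t^{-r/2}$ and $\Lambda_k=\Theta^k$. In this case the derivatives in $x$ are dropped from the definition of $\mathcal O$.

In both cases $\Lambda_0=1$ and $\Theta\Lambda_k\le\Lambda_{k+1}$. The operator $\mathcal D_i$ obeys the chain rule and maps $\mathcal O(\alpha)$ into $\mathcal O(\Theta\alpha)$. The matrix $\mathcal DX_t$ with columns $\mathcal D_iX_t$ equals $J_t$. Finally, if $U=\mathcal O(\alpha)$, $Y-x=\mathcal O(1)$, $\phi\in C_b^\infty$ and $k\le2$, then

$$|\mathbf E_\mu[U\,\mathcal D_{i_1}\cdots\mathcal D_{i_k}(\phi(Y))]|\le C\,\alpha\,\Lambda_k\,\|\phi\|\ .\tag{6}$$

In case (A) this is integration by parts in $x$. In case (B) it follows by iterating $\mathbf E[U\,\mathcal D_iF]=\mathbf E[F\,D^*(Uu_i)]$.

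As in [2], we localize on an event where the scheme is close to the diffusion. Put

$$\theta=\Theta\sqrt{t\Delta}\ ,\qquad\Gamma=J_t^{-1}\mathcal De_t=\mathcal O(\theta)\ ,\qquad\chi=\chi_0(\Gamma)\ ,$$

where $\chi_0$ is smooth, equals 1 on $\{|\Gamma|\le\frac14\}$ and vanishes outside $\{|\Gamma|\le\frac12\}$.

**Lemma 3.1** *Let $U=\mathcal O(\alpha)$, $\phi\in C_b^\infty$ and $|\gamma|=k\le2$. Then*

$$|\mathbf E_\mu[U\,\partial^\gamma\phi(X_t)]|\le C\,\alpha\,\Lambda_k\,\|\phi\|\ .$$

*In particular $\|Q^*\mu\|_{2,1}\le C\Lambda_2$. If $\theta\le1$, the same bound holds for $|\mathbf E_\mu[\chi\,U\,\partial^\gamma\phi(X_t+\vartheta e_t)]|$, uniformly in $\vartheta\in[0,1]$.*

**Proof:** We start with the last claim. For $Y=X_t+\vartheta e_t$ we have $\mathcal DY=J_t(I+\vartheta\Gamma)$. Let $\chi_1$ be smooth, equal to 1 near the support of $\chi_0$, and supported in $\{|\Gamma|\le\frac34\}$. Then

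$$B=\chi_1(\Gamma)\,(I+\vartheta\Gamma)^{-1}J_t^{-1}=\mathcal O(1)\ .$$

The operators $\mathcal D_i'=\sum_{i'}B_{i'i}\,\mathcal D_{i'}$ satisfy $\mathcal D'_i(\phi(Y))=\chi_1(\Gamma)\,\partial_i\phi(Y)$. Hence $\chi\,\partial^\gamma\phi(Y)=\chi\,(\mathcal D')^\gamma(\phi(Y))$. Expand the right side and apply (6). For $k=2$ there is an extra first order term with coefficient $\mathcal O(\Theta\alpha)$, which is covered by $\Theta\Lambda_1\le\Lambda_2$.

The first claim is proved in the same way with $Y=X_t$, $B=J_t^{-1}$ and no cutoff. Taking $U=1$ gives the bound on $Q^*\mu$. ■

## 4. Error estimates

**Theorem 4.1** *There is a constant $C$, depending only on the coefficients, such that for every $t\le1$, every subdivision and every probability $\mu$*

$$\|\bar Q^*\mu-Q^*\mu\|\le C\,\Delta\,\big(\|\mu\|_{1,1}+t\,\|\mu\|_{2,1}\big)\ .\tag{7}$$

*If (H$_r$) holds, then also, with $C$ depending on $r$,*

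$$\|\bar Q^*\mu-Q^*\mu\|\le C\,\Delta\,\big(t^{-r/2}+t^{1-r}\big)\ .\tag{8}$$

**Proof:** By convexity it suffices to prove (8) for point masses. In both cases (A) and (B), we must then bound the error by $C(\Delta\Lambda_1+t\Delta\Lambda_2)$. Since $\theta^2\le t\Delta\Lambda_2$, we may assume that $\theta\le1$.

For $\phi\in C_b^\infty$ with $\|\phi\|\le1$, Taylor's formula gives

$$\begin{aligned}\phi(\bar X_t)-\phi(X_t)={}&\nabla\phi(X_t)\,e_t+\chi\int_0^1(1-\vartheta)\,\nabla^2\phi(X_t+\vartheta e_t)[e_t,e_t]\,d\vartheta\\&+(1-\chi)\,[\phi(\bar X_t)-\phi(X_t)]-(1-\chi)\,\nabla\phi(X_t)\,e_t\ .\end{aligned}$$

We bound the four expectations in absolute value. The first is at most $C(\Delta\Lambda_1+t\Delta\Lambda_2)$, by Lemmas 2.2 and 3.1. The second is at most $Ct\Delta\Lambda_2$, by Lemmas 2.1 and 3.1.

The function $(1-\chi_0(\Gamma))/|\Gamma|^2$ is in $C_b^\infty$, so $1-\chi=\mathcal O(\theta^2)$. The third expectation is thus at most $C\theta^2$. By Lemma 3.1, the fourth is at most $C\theta^2\sqrt{t\Delta}\,\Lambda_1\le Ct\Delta\Lambda_2$. Taking the supremum over $\phi$ gives the total variation norm. ■

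**Remark 4.2** For $r=1$, (8) gives the order $\Delta/\sqrt t$ known from [3]. For $r\ge2$ the second term dominates.

We say that $\mu_0$ has *smoothness* $s\in(0,2]$ if, for every $\alpha\in(0,1]$, there is a probability $\mu_0^\alpha$ with

$$\|\mu_0-\mu_0^\alpha\|\le C\,\alpha^s\ ,\qquad\|\mu_0^\alpha\|_{2,1}\le C\,\alpha^{s-2}\ .$$

By mollification, every density in $W^{s,1}$ has this property.

**Theorem 4.3** *Consider the approximation (2), and let $\Delta=\max_{k\le n}\Delta_k$.*

*(i) If $\mu_0$ has smoothness $s$ and $\Psi_1,\dots,\Psi_n\in C_b^2$, then*

$$\varepsilon_n\le C_n\Big[(\Delta+h^2)^{s/2}+\frac1{\sqrt N}\Big]\ ,$$

*where $C_n$ does not depend on $N$, $h$ or the subdivisions. No nondegeneracy is required.*

*(ii) If (H$_r$) holds with $r\ge2$, then for every $\mu_0$*

$$\varepsilon_n\le C\,2^n\delta_1\cdots\delta_n\Big[\max_{k\le n}\frac{\tau_k\Delta_k+h^2}{\tau_k^{\,r}}+\frac1{\sqrt N}\Big]\ .$$

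*(iii) In case (i), assume also that $0<h\le1$, and that $1+|x|^{m+1}$ is integrable against $\mu_0$, $K$ and $K^2$. Then the bound in (i) holds for $\mathbf E\|\bar\mu_n-\mu_n\|$, with $Nh^m$ in place of $N$.*

**Proof:** We follow the recursion of [1, Section 6]. Let $\mu'_n$ be the exact filter started from some $\mu'_0$, and let $\varepsilon'_n$ be the weak error of $\bar\mu_n$ relative to $\mu'_n$. Put $\pi=Q_n^*\mu'_{n-1}$ and $\nu=K_h*\mathcal S^N(\bar Q_n^*\bar\mu_{n-1})$. Then

$$\langle\bar\mu_n-\mu'_n,\phi\rangle=\frac{\langle\nu-\pi,\ \Psi_n(\phi-\langle\mu_n',\phi\rangle)\rangle}{\langle\nu,\Psi_n\rangle}\ ,$$

and the test function in the numerator is not random. The measure $\nu-\pi$ is the sum of $K_h*\bar Q_n^*(\bar\mu_{n-1}-\mu'_{n-1})$, a sampling error, a discretization error and the kernel bias. The bias is at most $Ch^2\|\pi\|_{2,1}$, by [1, Lemma 4.1] and mollification. Therefore

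$$\varepsilon_n'\le2\delta_n\Big[\varepsilon'_{n-1}+\frac1{\sqrt N}+\|(\bar Q_n^*-Q_n^*)\,\mu'_{n-1}\|+Ch^2\,\|Q_n^*\mu'_{n-1}\|_{2,1}\Big]\ .\tag{9}$$

For (ii), take $\mu_0'=\mu_0$. Use (8), and the bound $\|Q_n^*\mu\|_{2,1}\le C\tau_n^{-r}$ given by Lemma 3.1 and convexity.

For (i), take $\mu_0'=\mu_0^\alpha$ with $\alpha^2=\min(1,\Delta+h^2)$. Lemma 3.1 and the Leibniz rule show that $\|\mu'_{k-1}\|_{2,1}$ and $\|Q_k^*\mu'_{k-1}\|_{2,1}$ are at most $C_n\alpha^{s-2}$ for $k\le n$. Insert this and (7) in (9). The result follows, since $\varepsilon'_0\le C\alpha^s$ and $\|\mu_n-\mu_n'\|\le C\,2^n\delta_1\cdots\delta_n\,\alpha^s$.

For (iii), the same recursion holds in total variation, with a different sampling term. By the Cauchy–Schwarz inequality, as in [1, Lemma 4.2],

$$\mathbf E\|K_h*\mathcal S^N(\mu)-K_h*\mu\|\le\frac1{\sqrt N}\int(K_h^2*\mu)^{1/2}\,dx\le\frac{C\,\langle\mu,1+|x|^{m+1}\rangle^{1/2}}{\sqrt{Nh^m}}\ .$$

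For $\mu=\bar Q_k^*\bar\mu_{k-1}$ and $k\le n$, the expected moment is at most $C_n$. This follows by induction from $\Psi_k\cdot\nu\le\delta_k\,\nu$. ■

**Remark 4.4** With $s=2$, parts (i) and (iii) give the rates of Theorems 6.2 and 7.2 of [1] for all models (1), including noise–free and partly noise–free ones.

## 5. Schemes with Gaussian steps

The lower bounds apply to more than the Euler scheme. Divide $[0,t]$ into equal steps $\Delta$. A *consistent Gaussian scheme* is a process whose increment after time $l\Delta$, given its past, is Gaussian with mean $\bar b_l\Delta$ and covariance $\bar a_l\Delta$, where

$$|\bar b_l-b(\bar X_{l\Delta})|+|\bar a_l-a(\bar X_{l\Delta})|\le C_0\,\Delta\ .\tag{10}$$

One example is the Euler scheme. Another is the scheme whose steps have the exact mean and covariance of the diffusion. From now on $\bar Q$, and each $\bar Q_n$ in (2), may come from any such scheme. Constants may depend on $C_0$ and $K$.

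Let $\psi$ be smooth, with bounded derivatives of all positive orders. Set

$$\kappa=\sum_{j,k=1}^q\big(\nabla^2\psi[V_j,V_k]\big)^2=\operatorname{tr}\big((\nabla^2\psi\ a)^2\big)\ ,$$

and, for $X$ started at $x$,

$$\lambda(x)=\sup_{s\le t}\Big(\sqrt t\,\sum_{j=1}^q\|V_j\psi(X_s)\|_{L^4}+t\,\|L\psi(X_s)\|_{L^4}\Big)\ .$$

Itô's formula gives $\|\psi(X_t)-\psi(x)\|_{L^4}\le C\lambda(x)$. The next lemma shows that where $\kappa>0$, the scheme moves $\psi$ by order $\sqrt{t\Delta}$ however small $\lambda$ is. Regularization cannot undo this.

**Lemma 5.1** *Let $n\ge1$, and assume that $\kappa$ and $|\nabla\psi|$ are bounded away from zero on the ball $B(x_*,3\rho)$. There are $c,C>0$ with the following property. If $x\in B(x_*,2\rho)$, $t\le c$, $0\le h\le c$ and $\lambda(x)\le c\sqrt{t\Delta}$, then*

$$\|\psi(\bar X_t)-\psi(x)\|_{L^4}\le C\sqrt{t\Delta}\ ,$$

*and $\hat X=\bar X_t+h\xi$, with $\xi\sim K$ independent of the scheme, satisfies*

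$$\mathbf P\big[\,\psi(\hat X)\le\psi(x)-c\,(\sqrt{t\Delta}+h)\ ,\ |\hat X-x|\le\rho/n\,\big]\ge c\ .$$

**Proof:** *Coupling.* Adding zero fields, assume that $q\ge m$. Write $(V_1,\dots,V_q)=a^{1/2}O$, with $O$ measurable and $OO^*=I$. Realize the scheme with drift $\bar b_l$ and diffusion matrix $\bar a_l^{1/2}O(\bar X_{l\Delta})$ on the $l$–th cell.

In operator norm, $|A^{1/2}-A'^{1/2}|\le|A-A'|^{1/2}$ for nonnegative matrices. By (10), the coefficients of the scheme therefore differ from those of (1), evaluated at $\bar X_s$, by at most $C\sqrt\Delta$ in $L^4$. The Burkholder and Gronwall inequalities give $\|\bar X_s-X_s\|_{L^4}\le C\sqrt{t\Delta}$ for $s\le t$. Taking $c\le1$, this proves the first claim for $Y=\psi(\bar X_t)-\psi(x)$.

*Drift.* Let $Y=S+P$ be the Doob decomposition along the grid, with $S$ the martingale part. By (10) and a fourth order Taylor expansion, the conditional mean of the $l$–th increment of $\psi$ is within $C\Delta^2$ of $\Delta\,L\psi(\bar X_{l\Delta})$. The coupling then gives

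$$\|P\|_{L^4}\le\lambda(x)+C\,t\sqrt{t\Delta}\ .\tag{11}$$

In particular $\|S\|_{L^4}\le C\sqrt{t\Delta}$.

*Fluctuation.* For a standard Gaussian vector $w$, projection on the Hermite polynomials of degree two gives $\operatorname{Var}f(w)\ge\frac12\operatorname{tr}\big((\mathbf E\nabla^2f(w))^2\big)$. The conditional variance of the $l$–th increment is thus at least $\frac12\Delta^2(\kappa(\bar X_{l\Delta})-C\sqrt\Delta)$. Since $\kappa$ is Lipschitz,

$$\mathbf E\,S^2\ge\tfrac12\,t\Delta\,(\kappa(x)-C\sqrt t)\ .$$

As $S$ is centered, Hölder's inequality gives $2\,\mathbf ES^-=\mathbf E|S|\ge(\mathbf ES^2)^{3/2}(\mathbf ES^4)^{-1/2}$. Apply the Paley–Zygmund inequality to $S^-$. For small $t$ we get

$$\mathbf P[S\le-2c_1\sqrt{t\Delta}\,]\ge3c_1\ ,$$

where $c_1>0$ does not depend on $c$. If $c$ is small, then each of the events $\{|P|>c_1\sqrt{t\Delta}\}$ and $\{|\bar X_t-x|>\rho/(2n)\}$ has probability at most $c_1$, the first by (11). So with probability at least $c_1$, both $Y\le-c_1\sqrt{t\Delta}$ and $|\bar X_t-x|\le\rho/(2n)$.

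*Regularization.* Since $K$ is a symmetric density, there is $R$ such that $\mathbf P[v\cdot\xi\le-1/R\,,\ |\xi|\le R]\ge\frac14$ for every unit vector $v$. Take $v$ along $\nabla\psi(\bar X_t)$. On this event

$$\psi(\hat X)\le\psi(\bar X_t)-h\,|\nabla\psi(\bar X_t)|/R+CR^2h^2\ ,\qquad|\hat X-\bar X_t|\le Rh\ .$$

Decreasing $c$ completes the proof. ■

Let $F_r(x)$ be the span of the values at $x$ of all the fields of weight less than $r$ among $\tilde b,V_1,\dots,V_q$ and their Lie brackets. For $r\ge3$, our *curvature condition* at $x_*$ is

$$(\nabla V_j\,V_k)(x_*)\notin F_r(x_*)\qquad\text{for some }j,k\ge1\ .\tag{C$_r$}$$

The next proof is the classical construction of privileged coordinates, see Bellaïche [9].

**Lemma 5.2** *Under (C$_r$), there is $\psi\in C_c^\infty$ such that $\psi(x_*)=0$, $\nabla\psi(x_*)\ne0$, $\kappa(x_*)>0$ and $\lambda(x_*)\le Ct^{r/2}$ for $t\le1$.*

**Proof:** We count $\tilde b$ and the $V_j$ themselves as brackets. Choose brackets $Y_1,\dots,Y_p$ of weight less than $r$ such that, for each $r'\le r$, those of weight less than $r'$ give a basis of $F_{r'}(x_*)$. The points $e^{s_pY_p}\circ\cdots\circ e^{s_1Y_1}(x_*)$, for small $s_1,\dots,s_p$, form a submanifold with tangent space $F_r(x_*)$ at $x_*$.

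Let $\psi$ vanish on this submanifold near $x_*$, with $\nabla\psi\,(\nabla V_j\,V_k)=1$ at $x_*$. Differentiating in $s_1,\dots,s_p$ shows that $Y_1^{\gamma_1}\cdots Y_p^{\gamma_p}\psi(x_*)=0$ for all $\gamma$.

We claim that $Z_1\cdots Z_d\,\psi(x_*)=0$ for all brackets $Z_i$ of total weight less than $r$. Argue by induction on $d$. Exchanging two neighbours adds a shorter product of the same weight, so the factors may be permuted freely. The leftmost factor matters only through its value at $x_*$, so it may be replaced by a combination of $Y_i$ of no greater weight. Treating each factor in turn and reordering proves the claim.

In particular $V_kV_j\psi(x_*)=0$. Hence $\nabla^2\psi[V_j,V_k]=-1$ at $x_*$, and $\kappa(x_*)\ge1$.

Finally, let $g\in C_b^\infty$ be annihilated at $x_*$ by all the products of $L,V_1,\dots,V_q$ of weight less than $d$, including the empty product, where $L$ has weight 2. Itô's formula and induction on $d$ give $\|g(X_s)\|_{L^4}\le Cs^{d/2}$. Apply this to each $V_i\psi$ with $d=r-1$, and to $L\psi$ with $d=r-2$. ■

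## 6. Lower bounds (short observation intervals)

**Theorem 6.1** *Let $r\ge3$ and assume (C$_r$) at $x_*$. There are $c,C>0$ such that the following holds for every consistent Gaussian scheme, every $t=t_1\le c$ and every $\mu_0$ supported in $B(x_*,t^{r/2})$.*

*(i) If $\Delta\ge C\,t^{r-1}$, then $\|\bar Q^*\mu_0-Q^*\mu_0\|\ge c$.*

*(ii) If $\Delta\ge C\,\delta_1\,t^{r-1}$, then $\varepsilon_1\ge c/\delta_1$ for all $N\ge1$ and all $h\in[0,c]$.*

**Proof:** Take $\psi$ from Lemma 5.2. Let $c$ be given by Lemma 5.1, with $n=1$ and $\rho$ small, and decrease it so that $c\le\rho$. The solution of (1) is Lipschitz in its starting point, in $L^4$. For $x\in B(x_*,t^{r/2})$ it follows that

$$|\psi(x)|+\lambda(x)+\|\psi(X_t)\|_{L^4}\le C_1\,t^{r/2}\le C_1\,(C\delta_1)^{-1/2}\sqrt{t\Delta}\ ,$$

under the assumption of (ii). Let $A=\{\psi\le-\frac c2\sqrt{t\Delta}\}$. If $C$ is large, Lemma 5.1 and Markov's inequality give

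$$(K_h*\bar Q^*\mu_0)(A)\ge c\ ,\qquad Q^*\mu_0(A)\le\frac{(2C_1/c)^4}{(C\delta_1)^2}\le\frac c{2\delta_1^2}\ .$$

With $h=0$ and $\delta_1=1$ this proves (i), with constant $c/2$. For (ii), note that $\nu/\delta_1\le\Psi_1\cdot\nu\le\delta_1\nu$ for every probability $\nu$, and that sampling is unbiased. Hence $\mathbf E\,\bar\mu_1(A)-\mu_1(A)\ge c/(2\delta_1)$. ■

For the Euler scheme, the blow–up persists as $\Delta\to0$. For $r\ge2$ and $\alpha\in[0,1]$, consider the planar model

$$b=\begin{pmatrix}0\\-\frac12\cos x_1\end{pmatrix},\qquad V_1=\begin{pmatrix}1\\-\sin x_1\end{pmatrix},\qquad V_2=\begin{pmatrix}0\\\alpha\sin^{r-1}x_1\end{pmatrix}.\tag{12}$$

Here $\tilde b=0$, and bracketing $V_2$ with $V_1$ differentiates it in $x_1$. The zeros of the periodic function $\sin^{r-1}$ have order $r-1$, so (H$_r$) holds when $\alpha>0$. For $r\ge3$, the space $F_r(0)$ is the first axis and $(\nabla V_1\,V_1)(0)=(0,-1)$, so (C$_r$) holds at the origin. The function $\psi(x)=x_2+1-\cos x_1$ satisfies

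$$V_1\psi=L\psi=0\ ,\qquad V_2\psi=\alpha\sin^{r-1}x_1\ ,\qquad\kappa=\cos^2x_1\ .\tag{13}$$

**Theorem 6.2** *For every $r\ge2$ there are $\alpha,c>0$ with the following property. In the model (12), with $\mu_0$ the point mass at the origin, the Euler scheme with any number of equal steps satisfies*

$$\|\bar Q^*\mu_0-Q^*\mu_0\|\ge c\,\min(1,\Delta\,t^{1-r})\qquad\text{for all }t\le c\ .$$

**Proof:** Put $g=\sin^{2r-2}$, and

$$A=\alpha^2\int_0^tg(W^1_s)\,ds\ ,\qquad\bar A=\alpha^2\int_0^tg(W^1_{\eta(s)})\,ds\ .$$

Given $W^1$, the variable $\psi(X_t)$ is Gaussian with mean 0 and variance $A$. The variable $\psi(\bar X_t)$ is Gaussian with variance $\bar A$ and mean $Y$, where $Y$ is the value of $\psi(\bar X_t)$ in the model with $\alpha=0$. In that model $\lambda=0$, so Lemma 5.1 gives, for small $t$,

$$\mathbf EY^2\ge c_2\,t\Delta\ ,\qquad\mathbf EY^4\le C\,(t\Delta)^2\ .$$

These constants do not depend on $\alpha$.

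Take $\phi=\cos(u\psi)$, with $u^2=\zeta\min(t^{-r},(t\Delta)^{-1})$ and $\zeta>0$. Then

$$Q\phi(0)-\bar Q\phi(0)=\mathbf E\big[e^{-u^2\bar A/2}(1-\cos uY)\big]+\mathbf E\big[e^{-u^2A/2}-e^{-u^2\bar A/2}\big]\ .$$

For $v\ge0$ we have $e^{-v}(1-\cos y)\ge\frac12y^2-\frac1{24}y^4-\frac12vy^2$. Also $\|\bar A\|_{L^2}\le Ct^r$. The first term is therefore at least $\frac12u^2t\Delta\,(c_2-C\zeta)$. Fix $\zeta$ so that it is at least $\frac14c_2\,u^2t\Delta$.

For the second term, Itô's formula on each cell gives

$$A-\bar A=\alpha^2\int_0^t(\eta^+(s)-s)\,\big[g'(W^1_s)\,dW^1_s+\tfrac12g''(W^1_s)\,ds\big]\ .$$

Since $|g'(w)|\le C|w|$ and $g''$ is bounded, $\mathbf E|A-\bar A|\le C\alpha^2t\Delta$. The second term is thus at most $C\alpha^2u^2t\Delta$ in absolute value. For $\alpha$ small, the total is at least

$$\tfrac18c_2\,u^2t\Delta=\tfrac18c_2\,\zeta\,\min(\Delta t^{1-r},1)\ .\qquad■$$

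**Remark 6.3** By (8) and Theorem 6.2, the order $\min(1,\Delta t^{1-r})$ is the exact worst case under (H$_r$), for $r\ge2$ and small $t$. For *every* model satisfying (H$_r$) and (C$_r$), the best constant in (3) is of order $t^{1-r}$ as $t\to0$: apply Theorem 6.1 with $\lfloor t^{2-r}/C\rfloor$ steps. Thus $M$ cannot in general be taken nondecreasing under the assumptions of [2]. At fixed observation times, this affects the constants in [1] and not the rates.

**Remark 6.4** Condition (C$_r$) depends on the coordinates. It fails for additive noise, where we claim no lower bound. Suppose however that $F_r(x_*)\ne\mathbf R^m$ and $V_j(x_*)\ne0$. A change of coordinates $\Phi$ tangent to the identity at $x_*$ preserves $F_r(x_*)$, and adds $\nabla^2\Phi[V_j,V_j]$ to $\nabla V_j\,V_j$ at that point. So (C$_r$) holds for a generic choice of $\nabla^2\Phi(x_*)$. Theorem 6.1 then requires order $t^{2-r}$ steps per observation interval, a number which *grows* as the interval shrinks.

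## 7. Lower bounds (rough initial law)

Call $\psi$ a *first integral* if it is smooth, has bounded derivatives of all positive orders, and satisfies $L\psi=V_1\psi=\dots=V_q\psi=0$. By (13), the model (12) with $\alpha=0$ satisfies the assumptions of the next theorem at $x_*=0$.

**Theorem 7.1** *Assume that (1) has a first integral with $\psi(x_*)=0$, $\nabla\psi(x_*)\ne0$ and $\kappa(x_*)>0$. For every $s\in(0,2]$ there is a compactly supported law $\mu_0$ of smoothness $s$ with the following property. For every $n\ge1$ there is $c>0$ such that, if $\tau_1,\dots,\tau_n\le c$ and $0\le h\le c$, then*

$$\varepsilon_n\ge\frac c{\delta_1\cdots\delta_n}\Big(\max_{k\le n}\tau_k\Delta_k+h^2\Big)^{s/2}$$

*for every $N\ge1$, all likelihoods and all consistent Gaussian schemes.*

**Proof:** Choose $\rho$ as in Lemma 5.1, and so small that $\psi$ is one of a system of coordinates on $B(x_*,3\rho)$. Let $\varphi\in C_c^\infty(B(x_*,\rho))$ be nonnegative, with $\varphi(x_*)>0$. Put $g(u)=u^{s-1}1_{\{u>0\}}$, and let $\mu_0$ have density proportional to $\varphi\,g(\psi)$. Then

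$$\mu_0(\psi>0)=1\ ,\qquad\mu_0(\psi<u)\ge c_3\,u^s\quad\text{for }0<u\le1\ .\tag{14}$$

We first check the smoothness. Let $g_\alpha$ be the convolution of $g$ with an even, nonnegative, compactly supported mollifier of width $\alpha$. The functions $g-g_1$ and $g_1''$ are integrable on $\mathbf R$: they are $O(u^{s-3})$ at infinity if $s<2$, and have compact support if $s=2$. By scaling,

$$\int|g-g_\alpha|\le C\alpha^s\ ,\qquad\sup|g_\alpha'|\le\int|g_\alpha''|\le C\alpha^{s-2}\ .$$

Using $\psi$ as a coordinate, we see that the laws with density proportional to $\varphi\,g_\alpha(\psi)$ can serve as $\mu_0^\alpha$.

Since $\psi(X_t)=\psi(X_0)$, the exact filter gives no mass to $\{\psi<0\}$. Hence $\varepsilon_n\ge\mathbf E\,\bar\mu_n(\psi<0)$. Sampling is unbiased and $\Psi_k\cdot\nu\ge\nu/\delta_k$, so that, as measures,

$$\mathbf E\,\bar\mu_k\ge\delta_k^{-1}\,K_h*\bar Q_k^*\,\mathbf E\,\bar\mu_{k-1}\ .$$

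Therefore $\varepsilon_n\ge(\delta_1\cdots\delta_n)^{-1}\,\mathbf P[\psi(\hat X_n)<0]$. Here $(\hat X_k)$ is the Markov chain started from $\mu_0$ whose $k$–th transition is $\bar Q_k$ followed by regularization.

Now $\lambda=0$, so Lemma 5.1 applies to each of the $n$ transitions in turn, the chain staying in $B(x_*,2\rho)$ on the events described there. Given $\hat X_0$, with probability at least $c^n$ the value of $\psi$ falls by at least $c\,(\max_k\sqrt{\tau_k\Delta_k}+h)$. The result follows from (14), after changing $c$. ■

**Remark 7.2** For fixed observation times as in Theorem 7.1, and likelihoods in $C_b^2$, this matches the term $(\Delta+h^2)^{s/2}$ of Theorem 4.3(i). The density above belongs to $W^{s',1}$ for every $s'<s$. In [1], the assumption $W^{2,1}$ serves only to control the kernel bias. For degenerate models it is also the exact threshold, in the scale $W^{s,1}$, for first order accuracy in $\Delta$. This remains so for the unregularized filter $h=0$.

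**Remark 7.3** Jacod and Protter [10] showed that the pathwise Euler error behaves like an extra noise of size $\sqrt\Delta$. In the bounds above, this noise acts on the filter like a second regularization kernel, of bandwidth $\sqrt{\tau_k\Delta_k}$, which no correction of the form (10) removes. Our lower bounds do not cover schemes with non–Gaussian steps, such as those which compose the flows of $\tilde b$ and the $V_j$ and so preserve first integrals.
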